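# How Much Does the Minority Rule Matter? Crowd-Anticrowd Theory for Arbitrary Outcome Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd-Anticrowd theory obtains the volatility of the Minority Game from a ranking of strategies, with no reference to how the winning side is chosen. We ask which volatilities can occur when that side is chosen by an arbitrary rule, even one that knows every agent's strategies. We take $P$ random histories, unit payoffs, $N$ agents with $s\ge2$ strategies each, and the crowded limit $P\to\infty$, $N/P\to\infty$ at fixed $s$. Mean-square attendance is measured in units of $N^2/P$. In the reduced strategy space, every rule gives the Crowd-Anticrowd value. In the full strategy space the attainable values form an interval. For $s=2$ its top is the Crowd-Anticrowd value $1/3$, and its bottom lies between $9/32$ and $1/\pi$. As $s$ grows, its ends are $\log_2s+O(1)$ and $2\ln s-\ln\ln s+O(1)$, and the minority rule is within $O(1)$ of the top. The lower end rests on an inequality of independent interest: a half-space of the discrete cube with measure $p$ has degree-one Fourier weight at least $p^2(\log_2(1/p)-6.3)$. This is sharp up to the constant $6.3$.

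## 1 Introduction

In the Minority Game (MG) of Challet and Zhang [1], $N$ agents repeatedly choose between two options, each following the best of its $s$ strategies. When the number $P=2^m$ of histories is small compared with $N$, the agents herd and the mean-square attendance is of order $N^2/P$ [2, 3].

Hart and Johnson [4] derive a coefficient for this law within a Reduced Strategy Space (RSS). They rank the strategies, count the crowd using each one, and subtract the anticrowd using its opposite. Their closed formula assumes a flat allocation of strategies and neglects ties. They argue that it also describes the Full Strategy Space (FSS).

Other calculations follow the minority dynamics in detail. These include the generating functional analysis of the batch game [5] and the period-two analysis of the FSS [6, 7]. For $s=2$ and random histories, Acosta, Caridi, Guala and Marenco [7] solve the game containing every possible agent. They obtain the coefficient $1/\pi$, whereas Ref. [4] gives $1/3$.

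The minority rule itself never enters the Crowd-Anticrowd count. Hart and Johnson therefore suggest that their theory reflects the structure of strategy space and should extend to other games (see also Ref. [8]). This raises a question which we have not seen posed: *if the agents are left unchanged and the winning side is announced by an arbitrary rule, which volatilities can result?* The rule might reward the majority, enforce a resource level, or be designed by a regulator who wants a quiet market.

We study this question for random histories in the crowded limit. In the RSS the rule has no effect at leading order. In the FSS it does, and we locate the best and worst volatilities up to additive constants independent of $s$. For the best volatility we need to sharpen a theorem of Keller and Klein [9], who proved that a half-space of measure $p\le1/2$ has degree-one Fourier weight at least $cp^2\ln(1/p)$ for some universal $c>0$. We show that the optimal constant as $p\to0$ is $1/\ln2$.

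Section 2 describes the game and states the results. Section 3 reduces the dynamics to a static problem about rankings. Section 4 treats that problem in the two strategy spaces, and Section 5 concludes.

## 2 Description of the game

### 2.1 Strategy spaces

A strategy is a vector $a\in\{\pm1\}^P$, with $a^\mu$ its response to history $\mu$. The FSS is the whole cube. An RSS consists of any $P$ mutually orthogonal strategies together with their negatives [3]. Each agent draws $s\ge2$ strategies independently and uniformly from the chosen space. This allocation is the quenched disorder $\Omega$.

For $a$ uniform in either space, the coordinates $a^\mu$ are orthonormal. Writing $|\cdot|$ for the Euclidean norm, Bessel's inequality gives
$$|E[f(a)\,a]|^2\le E f(a)^2. \tag{1}$$
In an RSS the odd functions form a space of dimension $P$, so equality holds there for every odd $f$.

### 2.2 Outcome rules

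Scores start at zero. Timestep $t=0,1,\dots$ has three stages.

1. Each agent selects its highest-scoring strategy, breaking ties uniformly with fresh, independent randomness. Let $B(t)\in\mathbb Z^P$ be the sum of the selected strategies.
2. A history $\mu_t$ is drawn uniformly, independently of everything so far [10]. The attendance is $A(t)=B^{\mu_t}(t)$.
3. An outcome $o_t=\pm1$ is announced, and each strategy $a$ gains $o_ta^{\mu_t}$ points.

A *rule* is any method, possibly randomized, of choosing $o_t$ from $\Omega$ and everything that has happened so far, including $\mu_t$ and $A(t)$. It may depend on $N$ and $P$. The minority rule is $o_t=-\operatorname{sgn}A(t)$, with any convention when $A(t)=0$.

Under every rule the score of $a$ is $a\cdot U(t)$, where $U_\mu(t)$ is the sum of the outcomes announced at history $\mu$ before time $t$.

### 2.3 Volatility and main results

We measure volatility by the mean-square attendance, which is the quantity evaluated in Equation 13 of Ref. [4], up to normalization:
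$$v(t)=\frac P{N^2}\,EA(t)^2=\frac{E|B(t)|^2}{N^2}. \tag{2}$$
The expectation includes $\Omega$. The *crowded limit* is $P\to\infty$ and $\alpha=P/N\to0$, at any relative rate, with $s$ fixed. A family of rules *attains* $v$ if the upper and lower long-time averages of $v(t)$ both tend to $v$ in this limit.

Define
$$\psi_s(y)=\frac s2\left[y^{s-1}-(1-y)^{s-1}\right],\qquad v_{CA}(s)=\int_0^1\psi_s^2=\frac{s^2}2\left[\frac1{2s-1}-\frac{(s-1)!^2}{(2s-1)!}\right]. \tag{3}$$
This is the large-$P$ form of the flat-disorder result in Section 4.1 of Ref. [4]. Let $\gamma_s$ be the expected maximum of $s$ independent standard normal variables.

**Theorem 1 (RSS).** *In the crowded limit, $v(t)\to v_{CA}(s)$ uniformly over all reduced strategy spaces, all rules and all $t\ge m$.*

**Theorem 2 (FSS).** *There are constants $v_-(s)\le v_+(s)\le v_{CA}(s)$ such that, in the crowded limit,*
$$v_-(s)-o(1)\le v(t)\le v_+(s)+o(1)$$
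*uniformly over all rules and all $t\ge m$. Every value in $[v_-(s),v_+(s)]$ is attained. Moreover:*

*(a) The minority rule attains $\gamma_s^2$.*

*(b) For $s=2,3$, we have $v_+=v_{CA}$ and $\frac{27}{32}v_{CA}\le v_-\le\frac3\pi v_{CA}$.*

*(c) For every $s\ge2$, we have $\log_2s-8\le v_-(s)\le\log_2s+\frac13$. As $s\to\infty$,*
$$v_+(s)=\gamma_s^2+O(1)=2\ln s-\ln\ln s+O(1).$$

Part (a) places the usual game within the interval. Its value at $s=2$ is the $1/\pi$ of Ref. [7].

**Theorem 3 (half-spaces).** *Let $H=\{x\in\{\pm1\}^n:w\cdot x\ge\theta\}$ have uniform measure $p>0$. Every point $c$ of the convex hull of $H$ satisfies*
$$|c|^2\ge\log_2(1/p)-6.3 .$$
*In particular, the degree-one Fourier weight $|E[\mathbf 1_H(x)\,x]|^2$ is at least $p^2(\log_2(1/p)-6.3)$.*

A subcube is a half-space of weight exactly $p^2\log_2(1/p)$, so the bound is sharp up to the additive constant.

## 3 Derivation of a theory valid for all rules

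### 3.1 Qualitative explanation

A rule influences the agents only through the ranking of strategies. In the RSS, different crowd-anticrowd pairs point along orthogonal axes, so reordering them leaves the length of $B$ unchanged. A rule could then alter the volatility in only two ways.

- It could find a ranking that exploits the irregularities of $\Omega$. Section 3.3 shows that there are too few rankings for this.
- It could keep many strategies tied. However, it supplies only one bit per step, while the history supplies $m$ random bits. Section 3.4 shows that large ties are broken up.

In the FSS the ranking has a further effect, since strategies overlap. Suppose the scores are lexicographic: the first history outweighs all others, the second outweighs all later ones, and so on. The best of $s$ random strategies is then correct on about $\log_2s$ leading histories and nearly random on the rest, so $v\approx\log_2s$. If the weight is spread evenly over the histories, the best strategy scores $\gamma_s$ standard deviations above average, so $v\approx\gamma_s^2\approx2\ln s$. We shall prove that these are the two extremes, up to additive constants.

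### 3.2 Crowd sizes for flat disorder

Let $w$ be a real vector and let $a$ be a uniform strategy. Divide $[0,1]$ into cells, one for each value of the score $w\cdot a$, in increasing order and with lengths equal to their probabilities. Let $\tau(w)$ be the largest length. Given $a$, let $Y$ be uniform on its cell. Then $Y$ is uniform on $[0,1]$, and $(-a,1-Y)$ has the same law as $(a,Y)$.

Choosing the best of $s$ strategies, with random tie-breaking, amounts to choosing the largest of $s$ independent copies of $Y$. The mean selected strategy is therefore
$$g(w)=E[sY^{s-1}a]=E[\psi_s(Y)\,a]. \tag{4}$$
Apply Equation 1 to the odd function $E[\psi_s(Y)\mid a]$. Since $\psi_s$ is $s^2$-Lipschitz, its variance on any cell is at most $s^4\tau^2$. Hence
$$|g(w)|^2\le v_{CA}\ \text{ in both spaces},\qquad |g(w)|^2\ge v_{CA}-s^4\tau(w)^2\ \text{ in an RSS}. \tag{5}$$

### 3.3 Removing the quenched disorder

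**Lemma 1.** *In either space, for $\alpha\le1$, there is a function $\eta(\Omega)$ with $E\eta^2\le C_s\,\alpha\ln(e/\alpha)$ such that, for every rule and every $t$,*
$$E\left[\,|B(t)/N-g(U(t))|^2\ \middle|\ \Omega,U(t)\right]\le\eta^2 .$$

*Proof.* Let $b_i(U)$ be the average of agent $i$'s top-scoring strategies. Tie-breaking adds to $\sum_ib_i(U)$ a centered vector of mean square at most $NP$. We may therefore take
$$\eta^2=\alpha+N^{-2}\sup_{U\in\mathbb Z^P}\Big|\sum_i\big(b_i(U)-g(U)\big)\Big|^2 .$$
By symmetrization, the supremum has mean at most $4E\sup_U|M_U\varepsilon|^2$. Here $M_U$ is the matrix with columns $b_i(U)$, and $\varepsilon$ is a vector of independent uniform signs.

Fix $\Omega$. The matrix $M_U$ is determined by the signs of at most $Ns^2/2$ linear forms in $U$. An arrangement of $h\ge P$ hyperplanes in $\mathbb R^P$ has at most $\sum_{k\le P}2^k\binom hk\le(2eh/P)^P$ faces. So there are at most $(es^2/\alpha)^P$ matrices. Each satisfies $M_UM_U^T\preceq\Gamma$, where $\Gamma=\sum aa^T$ is summed over all $sN$ allocated strategies.

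Let $\Pi$ be an orthogonal projection depending only on $\Omega$, let $\Lambda\ge\|\Pi\Gamma\Pi\|$, and put $\lambda=1/(4\Lambda)$. For a standard Gaussian vector $Z$,
$$E_\varepsilon e^{\lambda|\Pi M_U\varepsilon|^2}=E\,e^{\sqrt{2\lambda}\,Z\cdot\Pi M_U\varepsilon}\le E_Z\,e^{\lambda|M_U^T\Pi Z|^2}\le e^{2\lambda NP}.$$
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$ and $\operatorname{tr}M_UM_U^T\le NP$. Summing over the matrices and applying Jensen's inequality gives
$$E_\varepsilon\sup_U|\Pi M_U\varepsilon|^2\le2NP+4\Lambda P\ln(es^2/\alpha). \tag{6}$$

In the FSS take $\Pi=I$. The standard norm bound for matrices of independent signs gives $E\|\Gamma\|\le C(sN+P)$ [11, Theorem 4.4.5], and the lemma follows.

In an RSS let $d_R$ count the allocated strategies on axis $R$. It is binomial with mean $d=sN/P$, and the eigenvalues of $\Gamma$ are $Pd_R$. Let $\Pi$ project onto the axes with $d_R\le2d$, so that Equation 6 holds with $\Lambda=2sN$. The remaining axes contribute
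$$|(I-\Pi)M_U\varepsilon|^2\le P\sum_{d_R>2d}d_R^2\le4P\sum_R(d_R-d)^2,$$
which has mean at most $4sNP$. ∎

Since $|g|$ is bounded by Equation 5, it follows that in the crowded limit
$$v(t)=E|g(U(t))|^2+o(1), \tag{7}$$
uniformly over rules and times.

### 3.4 Removing the ties

**Lemma 2.** *In either space, $E\,\tau(U(t))\le C/\sqrt m$ for every rule and every $t\ge m$, where $C$ is absolute.*

*Proof.* The argument is of the type used for the leftover hash lemma [12]. Put $k=\lceil m/2\rceil$ and $q=2k+1$. Condition on $U'=U(t-k)$, and let $\mu'_1,\dots,\mu'_k$ be the next $k$ histories. For a uniform test strategy $a$, independent of the game, define
$$V_j=(a\cdot U'\bmod q,\ a^{\mu'_1},\dots,a^{\mu'_j}).$$
This has at most $q2^j$ level sets $G$.

For given histories, compare the law of $V_{j+1}$ with that of $V_j$ followed by an independent uniform sign. Their total variation distance is $\frac12\sum_G|E_a[\mathbf 1_G\,a^{\mu'_{j+1}}]|$. By Equation 1 and Cauchy–Schwarz, its average over $\mu'_{j+1}$ is at most
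$$\tfrac12\sum_G\sqrt{\Pr(G)/P}\le\tfrac12\sqrt{q2^j/P}.$$
Let $\rho$ be the distance between the law of $V_k$ and that of $V_0$ followed by $k$ independent uniform signs. Summing over $j$ gives $E\rho\le2\sqrt{q2^k/P}$, which is exponentially small in $m$. Note that $\rho$ does not involve the last $k$ outcomes.

Whatever those outcomes $o'_j$ are, $a\cdot U(t)=a\cdot U'+\sum_jo'_ja^{\mu'_j}$. A sum of $k$ independent uniform signs takes each residue modulo $q$ with probability at most $k^{-1/2}$. Hence $\tau(U(t))\le k^{-1/2}+\rho$. ∎

## 4 Limiting volatilities

### 4.1 Reduced strategy space

Equations 5 and 7 and Lemma 2 give $v(t)=v_{CA}(s)+o(1)$ uniformly, which proves Theorem 1. ∎

### 4.2 Full strategy space: the attainable interval

From now on $x$ denotes a uniform point of a cube $\{\pm1\}^n$ of any dimension, and $g$ and $\tau$ refer to that cube. Padding $w$ with zeros or changing the signs of its entries alters neither $|g(w)|$ nor $\tau(w)$. Define
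$$v_-=\lim_{\delta\downarrow0}\ \inf_{\tau(w)\le\delta}|g(w)|^2,\qquad v_+=\lim_{\delta\downarrow0}\ \sup_{\tau(w)\le\delta}|g(w)|^2, \tag{8}$$
where $w$ ranges over all finite dimensions. Equation 5 gives $v_+\le v_{CA}$. Equation 7 and Lemma 2 give the uniform bounds of Theorem 2.

For attainment, fix $w$ with $\tau(w)\le\delta$ and pad it to length $P$. For a large number $J$, use the rule that announces $+1$ exactly when $U_{\mu_t}<Jw_{\mu_t}$. After a time of finite mean, $|U_\mu-Jw_\mu|\le1$ for every $\mu$, and this persists.

Choose $J$ so that distinct values of $Jw\cdot x$ differ by more than $2P$. Each strategy's cell for $U$ then lies inside its cell for $w$, and Equation 1 gives $|g(U)-g(w)|\le s^2\delta$. Choosing nearly extremal vectors, with $\delta\to0$ slowly as $P\to\infty$, attains $v_-$ and $v_+$. Alternating between the two targets over sufficiently long stretches attains every intermediate value.

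Two families of rankings will be needed.

*Diffuse scores.* Let $|w|=1$ and $\delta=\max_\mu|w_\mu|$. Put $f=s\Phi^{s-1}$, where $\Phi$ is the standard normal distribution function. The Berry–Esseen theorem gives $Y=\Phi(w\cdot x)+O(\delta)$ and $\tau=O(\delta)$. By Equation 1, $g(w)$ is within $O_s(\delta)$ of $E[f(w\cdot x)\,x]$. Averaging first over $x_\mu$, with $Z$ standard normal,
$$E[f(w\cdot x)\,x_\mu]=w_\mu\big(Ef'(w\cdot x)+O_s(\delta)\big)=w_\mu\big(Ef'(Z)+O_s(\delta)\big).$$
Since $Ef'(Z)=E[Zf(Z)]=\gamma_s$,
$$|g(w)|=\gamma_s+O_s(\delta). \tag{9}$$

*Lexicographic scores.* Let $w_k=2^{-k}$ for $k\le n$, so $\tau=2^{-n}$. Then $x_k=r_k(Y)$, where $r_k(y)=\pm1$ encodes the $k$'th binary digit of $y$. As $n\to\infty$,
$$|g(w)|^2\to\ell_s:=\sum_{k\ge1}\Big(\int_0^1r_k(y)\,sy^{s-1}\,dy\Big)^2 . \tag{10}$$

Thus $\gamma_s^2$ and $\ell_s$ both lie in $[v_-,v_+]$. For the values of $s$ in Figure 11 of Ref. [4], both happen to be close to $v_{CA}$:

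| $s$ | RSS, any rule: $v_{CA}$ | FSS, diffuse: $\gamma_s^2$ | FSS, lexicographic: $\ell_s$ |
|---|---|---|---|
| 2 | 0.333 | 0.318 | 0.333 |
| 4 | 1.086 | 1.060 | 1.083 |
| 8 | 2.133 | 2.027 | 1.942 |

### 4.3 The minority rule

We prove Theorem 2(a) by showing that the minority rule keeps the scores diffuse. This is an approximate form of the period-two dynamics of Refs. [2, 6, 7].

If $f$ is nondecreasing, then $E[f(Y)\mid x]$ is a nondecreasing function of $w\cdot x$. Hence
$$w_\mu\,E[f(Y)\,x_\mu]\ge0. \tag{11}$$
For $s=2$, let $\xi$ be half the difference of an agent's two strategies. Then
$$g(w)=E[\xi\operatorname{sgn}(w\cdot\xi)]. \tag{12}$$
Take $|w|=1$ and $w_\mu>0$. Equation 12 gives $g_\mu\ge\frac12\Pr(|X-X'|<w_\mu)$, where $X,X'$ are independent copies of $\frac12\sum_{\nu\ne\mu}w_\nu x_\nu$. By Chebyshev's inequality, $\Pr(|X|<1)\ge3/4$. Cover $(-1,1)$ by at most $3/w_\mu$ disjoint half-open intervals of length $w_\mu$. By Cauchy–Schwarz, $X$ and $X'$ share an interval with probability at least $3w_\mu/16$. So $g_\mu\ge3w_\mu/32$.

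For general $s$, the function $\psi_s-s(s-1)2^{1-s}\psi_2$ is nondecreasing. Equation 11 therefore yields a constant $\kappa=\kappa(s)>0$ with
$$\operatorname{sgn}(U_\mu)\,g_\mu(U)\ge\kappa\,|U_\mu|/|U|\qquad(U\ne0). \tag{13}$$

Call a history $\mu$ *wrong* at time $t$ if $U_\mu\ne0$ and $U_\mu B^\mu\le0$. Put
$$W=\sum_{\mu\text{ wrong}}U_\mu^2,\qquad\Delta=\sum_\mu(|U_\mu|-1)_+^2 .$$
At a wrong history, $|B^\mu/N-g_\mu|\ge\kappa|U_\mu|/|U|$. Lemma 1 then gives
$$E[W\mid\Omega,U]\le\kappa^{-2}\eta^2|U|^2\le2\kappa^{-2}\eta^2(P+\Delta).$$

Consider the potential $\sum_\mu\sum_{0\le j<|U_\mu|}j^2$, which is nonnegative and starts at zero. A step at a history that is not wrong lowers it by $(|U_\mu|-1)_+^2$. A step at a wrong history raises it by at most $U_\mu^2$. Averaged over $\mu_t$, its increment is thus at most $(2W-\Delta)/P$.

Let $\bar\Delta$ be the average of $E[\Delta\mid\Omega]$ over $t<T$. Summing the increments gives $\bar\Delta\le4\kappa^{-2}\eta^2(P+\bar\Delta)$. Therefore $\bar\Delta\le8\kappa^{-2}\eta^2P$ whenever $8\eta^2\le\kappa^2$. Since $E\eta^2\to0$, at a uniformly chosen time $t<T$ we have
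$$\max_\mu|U_\mu|\le1+\sqrt\Delta=o(\sqrt P)$$
in probability, uniformly in $T$.

On the other hand, $U_\mu$ has the parity of the number of visits to $\mu$. For $t\ge P^2$ and $P\ge4$,
$$E\Big(\sum_\mu(-1)^{U_\mu}\Big)^2=P+P(P-1)(1-4/P)^t\le2P .$$
So $|U|^2\ge P/3$ with probability tending to one. Equations 7 and 9, with the bound in Equation 5, now prove (a). ∎

### 4.4 Two or three strategies

We have $\psi_3=\frac32\psi_2$, so it suffices to prove Theorem 2(b) for $s=2$. The functions $r_k$ are orthonormal and odd about $1/2$, and $\psi_2(y)=2y-1=\sum_k2^{-k}r_k(y)$. Hence $\ell_2=1/3=v_{CA}(2)$, which identifies $v_+$. Also $v_-\le\gamma_2^2=1/\pi$.

It remains to show that $|g(w)|^2\ge9/32$ when $w$ has at least two nonzero entries, as it does whenever $\tau<1/2$. Haagerup's proof of Khintchine's inequality [13] shows that, for a unit vector $c$ with $\max_jc_j^2\le1/y$,
$$E|c\cdot x|\ge\frac{2\,\Gamma((y+1)/2)}{\sqrt{\pi y}\;\Gamma(y/2)},$$
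where $\Gamma$ now denotes the gamma function. Apply this to $c=(w,-w)/(\sqrt2|w|)$ with $y=2$ and $y=4$. It gives $E|w\cdot\xi|\ge|w|/2$ for every $w$, and $E|w\cdot\xi|\ge3|w|/(4\sqrt2)$ if $\max_\mu w_\mu^2\le|w|^2/2$. Since $w\cdot g=E|w\cdot\xi|$, the latter case is settled.

Otherwise we may write $w=(w_1,w')$ with $w_1>|w'|>0$, and split $g$ and $\xi$ likewise. Put $D=w'\cdot\xi'$. Let $\chi$ equal $1$, $\frac12$ or $0$ according as $|D|$ is greater than, equal to or less than $w_1$, and let $\beta=E\chi$. Averaging Equation 12 over $\xi_1$ gives
$$g_1=\tfrac12(1-\beta),\qquad w'\cdot g'=\tfrac12E|D|+\tfrac12E[|D|\chi]\ge\tfrac12\left(\tfrac12+\beta\right)|w'| .$$
Therefore $|g|^2\ge\frac14\left[(1-\beta)^2+(\frac12+\beta)^2\right]\ge9/32$. ∎

### 4.5 An inequality for half-spaces

We use the sharp form of Feige's inequality [14], proved in Refs. [15, 16]: *if $X_i$ are independent and nonnegative, with $EX_i\le1$ and sum $S$, then $\Pr(S<ES+1)\ge1/e$.* The earlier bound $1/8$ [17] would also suffice, with $12.5$ and $15$ replacing the constants $6.3$ and $8$ in our theorems.

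The truncation of weights below follows Montgomery-Smith's treatment of Rademacher tails [18]. The change of measure is the usual one from large deviation theory.

**Lemma 3.** *Let $w$ have nonnegative entries and let $\lambda>0$. Put $z_i=\min(1,\lambda w_i)$ and $u=|z|^2$. There is a number $\theta_0$ such that*
$$\Pr(w\cdot x\ge\theta_0)\ge e^{-4}2^{-u},\qquad\text{and}\qquad w\cdot x\ge\theta_0\ \Longrightarrow\ z\cdot x>u-\tfrac14 .$$

*Proof.* We first check that
$$\tfrac12\left[(1+\zeta)^{4/3}+(1-\zeta)^{4/3}\right]\le2^{\zeta^2/3}\qquad(0\le\zeta\le1). \tag{14}$$
The right side minus the left is $\sum_{k\ge1}e_k\zeta^{2k}$, where $e_k=(\frac13\ln2)^k/k!-\binom{4/3}{2k}$. Directly,
$$e_1>0.231-\tfrac29>0,\qquad e_2>0.026-\tfrac5{243}>0,\qquad e_3<0.003-0.006<0.$$
From $k=3$ onwards, successive binomial coefficients have ratio above $0.4$, while successive exponential coefficients have ratio below $0.1$. So $e_k<0$ for all $k\ge3$. Equality holds in Equation 14 at $\zeta=1$, and hence $\sum e_k\zeta^{2k}\ge\zeta^4\sum e_k=0$.

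Let $\nu$ be the product measure on the cube with mean $z$. Its density is $L(x)=\prod_i(1+z_ix_i)$, and Equation 14 gives $EL^{4/3}\le2^{u/3}$. Under $\nu$, the variables $X_i=4z_i(1-x_i)$ are independent and nonnegative, with means $4z_i(1-z_i)\le1$. By Feige's inequality the set
$$G=\{y:\ L(y)>0,\ z\cdot y>u-\tfrac14\}$$
has $\nu(G)\ge1/e$. Hölder's inequality gives
$$e^{-1}\le E[L\mathbf 1_G]\le(EL^{4/3})^{3/4}\Pr(G)^{1/4}\le\left(2^u\Pr(G)\right)^{1/4}.$$
Choose $y\in G$ minimizing $w\cdot y$, and set $\theta_0=w\cdot y$. The first assertion follows.

The vector $\lambda w-z$ is nonnegative and is supported where $z_i=1$. At those coordinates $y_i=1$, because $L(y)>0$. So if $w\cdot x\ge\theta_0$,
$$z\cdot(x-y)=\lambda w\cdot(x-y)+(\lambda w-z)\cdot(y-x)\ge0,$$
which gives the second assertion. ∎

Suppose $w$ has $n'$ nonzero entries. As $\lambda$ increases, every coordinate of $z$ is nondecreasing, and $|z|^2$ rises continuously from $0$ to $n'$. Define
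$$u(p)=\log_2(1/p)-4\log_2e,\qquad 4\log_2e<5.78 .$$
When $0<u(p)<n'$, let $z(p)$ be the vector on this path with $|z(p)|^2=u(p)$. Lemma 3 says that
$$z(p)\cdot x>u(p)-\tfrac14\qquad\text{whenever }Y>1-p. \tag{15}$$

*Proof of Theorem 3.* We may assume that $w\ge0$, and that $u(p)>0$ since the claim is trivial otherwise. As $p\ge2^{-n'}$, the vector $z=z(p)$ exists. The half-space $H$ is the event $Y>1-p$. So every $c$ in its convex hull satisfies
$$|c|^2\ge2z\cdot c-|z|^2\ge u(p)-\tfrac12\ge\log_2(1/p)-6.3 .\qquad∎$$

### 4.6 Many strategies

We now prove Theorem 2(c).

*Lower bound on $v_-$.* The claim is trivial for $s\le256$. Take $s>256$ and $w\ge0$ with $\tau(w)\le1/s$, so that $n'\ge\log_2s$. Let $c(p)=E[x\mid Y>1-p]$. Its coordinates are nonnegative by Equation 11, and vanish where $w_\mu=0$. Exchanging integrals in Equation 4 gives
$$g(w)=\int_0^1c(p)\ s(s-1)\,p\,(1-p)^{s-2}\,dp. \tag{16}$$
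The weight here is a probability density.

Put $p_0=2/(s-1)$, $u_0=u(p_0)>0$ and $z=z(p_0)$. We claim that, for every $p\in(0,1)$,
$$z\cdot c(p)\ge u_0-\tfrac14-\big(\log_2(p/p_0)\big)_+ . \tag{17}$$
For $p\le p_0$, this follows from Equation 15 at $p_0$. For $p>p_0$ with $u(p)>0$, it follows from Equation 15 at $p$, because $z\ge z(p)$ coordinatewise and $c(p)\ge0$. For $u(p)\le0$, the right side is negative and the left side is not.

Under the density in Equation 16,
$$\Pr(p>y)=(1-y)^{s-1}\big(1+(s-1)y\big)\qquad(0\le y\le1).$$
Thus $\Pr((s-1)p>y)\le(1+y)e^{-y}$ for all $y\ge0$, and
$$E\big(\log_2(p/p_0)\big)_+\le\frac1{\ln2}\int_2^\infty\frac{1+y}{y}\,e^{-y}\,dy\le\frac{3e^{-2}}{2\ln2}<0.3 .$$
Averaging Equation 17 gives $z\cdot g\ge u_0-0.55$. Therefore
$$|g|^2\ge2z\cdot g-u_0\ge u_0-1.1\ge\log_2(s-1)-7.88\ge\log_2s-8 .$$

*Upper bound on $v_-$.* The primitive of $r_k$ vanishes at $0$ and $1$ and has modulus at most $2^{-k}$. Integration by parts bounds the $k$'th integral in Equation 10 by $s2^{-k}$ in modulus, and it is also at most $1$. Write $\log_2s=j+\phi$, with $j$ an integer and $0\le\phi<1$. Then
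$$v_-\le\ell_s\le j+4^\phi/3\le j+\phi+\tfrac13 .$$

*The value of $v_+$.* We already know that $v_+\ge\gamma_s^2$. For a unit vector $c$, the Gaussian comparison inequality of Ref. [19] gives $\Pr(c\cdot x>y)\le3.2\,(1-\Phi(y))$. For $s\ge3$, choose $y_s>0$ with $1-\Phi(y_s)=1/s$. The selected strategy is one of $s$ independent strategies $x^{(j)}$, so for every $w$,
$$c\cdot g(w)\le E\max_{j\le s}c\cdot x^{(j)}\le y_s+3.2\,s\int_{y_s}^\infty(1-\Phi(y))\,dy\le y_s+\frac{3.2}{y_s}.$$
Hence $v_+\le y_s^2+O(1)$. The standard asymptotics of Gaussian maxima, $\gamma_s=y_s+O(1/y_s)$ and $y_s^2=2\ln s-\ln\ln s+O(1)$, complete the proof. ∎

## 5 Conclusion

For random histories in the crowded limit, the rule independence suggested in Ref. [4] holds exactly in the RSS. Even a fully informed regulator cannot change the leading volatility by choosing the outcomes. In the FSS with two or three strategies, the Crowd-Anticrowd formula is the exact worst case, and no rule brings the root-mean-square attendance below $\sqrt{27/32}\approx0.92$ times that value.

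For large $s$ the two spaces separate. The RSS volatility grows like $s/4$, while the FSS volatility is logarithmic in $s$ under every rule. The minority rule is then asymptotically the most wasteful one. A lexicographic rule, which never looks at the attendance, improves on it by the asymptotically optimal factor $2\ln2$.

The assumption of random histories cannot simply be dropped. With real histories, a rule that always announces $+1$ freezes the history and produces an attendance of order $N$ in either space.

We have not determined $v_-(2)$ exactly. By Equation 12, $2|g(w)|^2$ is the degree-one Fourier weight of $\operatorname{sgn}(w\cdot x-w\cdot x')$. The conjecture that balanced threshold functions have degree-one weight at least $2/\pi$ (see Refs. [20, 21]) would therefore give $v_-(2)=1/\pi$. The minority rule would then be the best of all rules for two strategies, although it is asymptotically the worst for many.

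## References

[1] D. Challet and Y.-C. Zhang, Physica A 246, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. 82, 2203 (1999).

[3] D. Challet and Y.-C. Zhang, Physica A 256, 514 (1998).

[4] M. L. Hart and N. F. Johnson, *Crowd-Anticrowd theory of multi-agent Minority Games*, cond-mat/0212088.

[5] J. A. F. Heimel and A. C. C. Coolen, *Generating functional analysis of the dynamics of the batch Minority Game with random external information*, cond-mat/0012045.

[6] I. Caridi and H. Ceva, *Minority Game: a mean-field-like approach*, cond-mat/0206515.

[7] G. Acosta, I. Caridi, S. Guala and J. Marenco, *The Full Strategy Minority Game*, arXiv:1101.5828.

[8] N. F. Johnson and P. M. Hui, *Crowd-Anticrowd theory of collective dynamics in competitive, multi-agent populations and networks*, cond-mat/0306516.

[9] N. Keller and O. Klein, *Biased halfspaces, noise sensitivity, and local Chernoff inequalities*, Discrete Analysis (2019), arXiv:1710.07429.

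[10] A. Cavagna, Phys. Rev. E 59, R3783 (1999).

[11] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[12] R. Impagliazzo, L. Levin and M. Luby, *Pseudo-random generation from one-way functions*, Proc. 21st STOC (1989).

[13] U. Haagerup, *The best constants in the Khintchine inequality*, Studia Math. 70, 231 (1981).

[14] U. Feige, Proc. 36th STOC, 594 (2004).

[15] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, *Sharp small-deviation inequalities for sums of independent nonnegative random variables*, arXiv:2607.23980.

[16] Z. Nie and J. Wei, *On Feige's conjecture*, arXiv:2607.24528.

[17] S. He, J. Zhang and S. Zhang, Math. Oper. Res. 35, 208 (2010).

[18] S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc. 109, 517 (1990).

[19] V. Bentkus and D. Dzindzalieta, *A tight Gaussian bound for weighted sums of Rademacher random variables*, Bernoulli 21, 1231 (2015).

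[20] A. De, I. Diakonikolas and R. A. Servedio, arXiv:1207.2229.

[21] X. Fang and T. Wang, arXiv:2608.27908.
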